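# MAXIMUM LIKELIHOOD ESTIMATION OF THE MODEL OF CONDITIONAL INDEPENDENCE WITH AN ARBITRARY NUMBER OF HIDDEN STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observable features are independent given a hidden state. The data come from an object with $K^*$ states, and a model with $K\ge K^*$ states is fitted by maximum likelihood. For $K=K^*=2$, Schlesinger's theorem says that the likelihood equations have only trivial and globally optimal solutions. He left more states as an open problem. We prove this alternative for $K^*=2$ and every $K$, and extend it to arbitrary positive data with an error bound independent of $K$. For $K^*=3$ we show that surplus states do not remove false maxima until the model is saturated. Together, these results give an exact criterion: all local maxima with positive parameters are global, for all data with $K^*$ states, if and only if $K^*\le2$ or $K$ is at least the number of values of one of the features.

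## 1. Description of the model

Let $x$ and $y$ be observable features of an object, with finite ranges $X$ and $Y$, and let $k\in\{1,\dots,K\}$ be its hidden state. A parameter set $A=(p(k),p(x|k),p(y|k))$ defines the *table*

$$p(x,y)=\sum_{k=1}^K p(k)\,p(x|k)\,p(y|k). \tag{1}$$

We call $A$ *positive* if all its entries are positive. The data are a probability table $p^*(x,y)$ with positive marginals $\mu(x)$ and $\nu(y)$. The function to be maximized is

$$L(p)=\sum_{x,y}p^*(x,y)\log p(x,y),$$

also written $L(A)$. We say that the data *have $K^*$ states* if $p^*$ has the form (1) with $K^*$ terms. The same model underlies probabilistic latent semantic analysis [4].

The closest earlier result is Theorem 3 of Schlesinger [1], which treats $K=K^*=2$. Later work exhibited multiple local maxima [5], counted the complex critical points for generic data [6], established a duality between them [6, 7], and described the fixed points of the EM algorithm algebraically [8]. Convergence of EM has been studied for two-state models with binary features [9]. We know of no earlier result that excludes false stationary points for all $K$.

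The first aim of this article is to remove the restriction on $K$. This matters because the number of states is seldom known, and one often fits more than are needed. Theorem 1 does this for data with two states. The second aim is to cover observed frequencies, which in general satisfy the model only approximately (Theorem 2). The third is to find exactly where such guarantees end (Theorems 3 and 4).

Like Theorem 3 of [1], our results concern solutions of the likelihood equations. Boundary maxima that violate these equations are not classified. We return to this limitation at the end.

## 2. What can be identified in the model

Different parameter sets can give the same table [5, 8], so the object of estimation is the table. If $K\ge K^*$, the global maxima are exactly the parameter sets with $p=p^*$.

Scalar products and norms of functions on $X$, $Y$ and $X\times Y$ are taken with the weights $\mu$, $\nu$ and $\mu\nu$ respectively. We write $f_x=f(x,\cdot)$ and $(u\otimes v)(x,y)=u(x)v(y)$. All other products of functions are pointwise.

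The function $p^*/(\mu\nu)-1$ has zero mean in each row and column. Its singular values $\rho_1\ge\rho_2\ge\dots$ are the canonical correlations of the features, so they do not exceed 1. Separating the leading term gives

$$\frac{p^*}{\mu\nu}=1+s\otimes t+\Delta,\qquad \|t\|=1,\quad \|s\|=\rho_1,\quad \|\Delta\|=d:=\Big(\sum_{i\ge2}\rho_i^2\Big)^{1/2}. \tag{2}$$

By the Eckart–Young theorem, $d$ is the distance from $p^*/(\mu\nu)$ to the matrices of rank at most two. In particular, $\Delta=0$ for data with two states.

## 3. The problem formulation and its stationary points

We consider tables with finite $L(p)$. Put $R=p^*/p$, with $R=0$ where $p^*=0$. One step $A\mapsto A^+$ of the self-learning, or EM, algorithm [2, 3] is

$$\begin{aligned}p^+(k)\,p^+(x|k)&=p(k)\,p(x|k)\sum_yR(x,y)\,p(y|k),\\ p^+(k)\,p^+(y|k)&=p(k)\,p(y|k)\sum_xR(x,y)\,p(x|k).\end{aligned} \tag{3}$$

Call $A$ *stationary* if

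$$\sum_yR(x,y)\,p(y|k)=1\ \ \text{for all }x,k,\qquad \sum_xR(x,y)\,p(x|k)=1\ \ \text{for all }y,k. \tag{4}$$

These are equations (22) and (23) of [1], now with arbitrary $K$. Zero parameters are allowed. For positive $A$ they are both the Lagrange conditions and the conditions for $A^+=A$. Thus every positive local maximum is stationary.

Introduce

$$F=\frac{p}{\mu\nu},\qquad S=F-1,\qquad E=R-1.$$

The function $S$ measures the dependence captured by the model, and $E$ measures the dependence that it misses. Since $FR=p^*/(\mu\nu)$, formula (2) can be written in two ways:

$$s\otimes t+\Delta=RS+E=FE+S. \tag{5}$$

The next lemma shows that $F$ and $R$ play symmetric roles. This symmetry is the maximum likelihood duality conjectured in [6] and proved for generic data in [7]. Our data are not generic, so we verify the identities we need.

**Lemma 1.** *At a stationary point, every row and column of $F$ and of $R$ has mean 1, and*

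$$\langle S_x,E_{x'}\rangle=0\quad\text{for all }x,x', \tag{6}$$

$$\sum_x\mu(x)\,\langle S_x,v\rangle\,\langle E_x,v'\rangle=0\quad\text{for all functions }v,v'\text{ on }Y. \tag{7}$$

*Proof.* Multiply the first equation of (4) by $p(k)p(x'|k)$ and sum over $k$:

$$\sum_yR(x,y)\,p(x',y)=\sum_yp(x',y).$$

With $x'=x$ this shows that the first marginal of $p$ is $\mu$. Similarly the second is $\nu$. So the rows and columns of $F$ have mean 1, and the displayed identity reads $\langle R_x,F_{x'}\rangle=1$. Averaging over $x'$ gives $\langle R_x,1\rangle=1$, and (6) follows.

The same argument for columns shows that the columns of $R$ have mean 1 and that $\sum_x\mu(x)S(x,y)E(x,y')=0$. Multiply this by $\nu(y)v(y)\nu(y')v'(y')$ and sum to obtain (7). ∎

We also need second-order conditions. Part (a) below is an instance of the rank-deficiency principle of Burer and Monteiro [10].

**Lemma 2.** *Let $A$ be a positive local maximum.*

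*(a) If $\operatorname{rank}p<K$, then $p=p^*$.*

*(b) For every pair $(x_0,y_0)$ and all functions $u$ on $X$ and $v$ on $Y$,*

$$2S(x_0,y_0)\,\langle E,u\otimes v\rangle\le\Big\langle \frac RF,\ \big(u\otimes S(x_0,\cdot)+S(\cdot,y_0)\otimes v\big)^2\Big\rangle. \tag{8}$$

*Proof.* Write $\pi_k=p(k)$, $f_k=p(x|k)/\mu(x)$ and $g_k=p(y|k)/\nu(y)$. Then $F=\sum_k\pi_kf_k\otimes g_k$, and Lemma 1 gives $\sum_k\pi_kf_k=\sum_k\pi_kg_k=1$.

Choose $\theta,\theta'\in\mathbb R^K$. Replace $f_k$ by $f_k+\varepsilon\theta_ku$ and $g_k$ by $g_k+\varepsilon\theta'_kv$. Then $F$ becomes $F_\varepsilon=F+\varepsilon H+\varepsilon^2c\,u\otimes v$, where

$$c=\sum_k\pi_k\theta_k\theta'_k,\qquad H=u\otimes\sum_k\pi_k\theta_kg_k+\Big(\sum_k\pi_k\theta'_kf_k\Big)\otimes v.$$

Put $Z_\varepsilon=\langle F_\varepsilon,1\rangle$. For small $\varepsilon$, the table $\mu\nu F_\varepsilon/Z_\varepsilon$ comes from a positive parameter set close to $A$. Since $\log Z_\varepsilon\le Z_\varepsilon-1$, the change in $L$ is at least

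$$\langle FR,\log(F_\varepsilon/F)\rangle-\langle F_\varepsilon-F,1\rangle=\varepsilon\langle E,H\rangle+\varepsilon^2\Big(c\langle E,u\otimes v\rangle-\tfrac12\langle R/F,H^2\rangle\Big)+O(|\varepsilon|^3).$$

This must be nonpositive for both signs of $\varepsilon$. Hence

$$2c\,\langle E,u\otimes v\rangle\le\langle R/F,H^2\rangle. \tag{9}$$

If $\operatorname{rank}p<K$, one of the families $(f_k)$ and $(g_k)$ is linearly dependent. Say $\sum_k\pi_k\theta'_kf_k=0$ with $\theta'\ne0$. Take $\theta=\lambda\theta'$ in (9), divide by $\lambda$ and let $\lambda\downarrow0$. We get $\langle E,u\otimes v\rangle\le0$ for all $u,v$, so $E=0$. This proves (a).

For (b), take $\theta_k=f_k(x_0)-1$ and $\theta'_k=g_k(y_0)-1$ in (9). ∎

## 4. Solution for data with two states

**Theorem 1.** *Let $\operatorname{rank}p^*\le2$, as holds for data with two states, and let $K$ be arbitrary. At every stationary point, either $p=p^*$, or*

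$$p(x,y)=\mu(x)\nu(y)\quad\text{whenever }p^*(x,y)>0. \tag{10}$$

*In particular, every stationary point with $L(p)>L(\mu\nu)$ is a global maximum. If $K\ge2$, every positive local maximum satisfies $p=p^*$.*

*Proof.* Here $\Delta=0$. Define

$$\sigma(x)=\langle S_x,t\rangle,\qquad \tau(x)=\langle E_x,t\rangle.$$

Take the scalar product of row $x$ of (5) with $S_x$, and then with $E_x$. By (6),

$$s(x)\sigma(x)=\langle R_x,S_x^2\rangle\ge0,\qquad s(x)\tau(x)=\langle F_x,E_x^2\rangle\ge0. \tag{11}$$

If $s(x)\ne0$, it follows that $\sigma(x)\tau(x)\ge0$. If $s(x)=0$, then $F_xR_x=1$, so both factors are positive and (11) gives $S_x=E_x=0$. On the other hand, (7) says that

$$\sum_x\mu(x)\sigma(x)\tau(x)=0.$$

Therefore $\sigma(x)\tau(x)=0$ for every $x$.

If $s=0$, we have already shown that $E=0$. Otherwise fix $x_0$ with $s(x_0)\ne0$. There are two cases.

Suppose $\tau(x_0)=0$. Then (11) gives $F_{x_0}E_{x_0}=0$, and (5) gives $s(x_0)t=S_{x_0}$. By (6), $t$ is orthogonal to every row of $E$. Thus $\tau=0$, and (11) yields $FE=0$ everywhere. This means $p=p^*$.

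Suppose $\sigma(x_0)=0$. Exchanging $(F,S)$ with $(R,E)$ in the preceding argument yields $RS=0$ everywhere, which is (10).

Finally, let $K\ge2$ and let $A$ be a positive local maximum with $RS=0$. Assume $S(x_0,y_0)\ne0$ for some pair. Then $E(x_0,y_0)=-1$. In (8), let $u$ be the indicator of $x_0$, and let $v$ be $-S(x_0,y_0)$ times the indicator of $y_0$. The left side is positive. The right side is zero, because the squared function is supported where $S\ne0$, and there $R=0$. This contradiction shows that $S=0$. Hence $\operatorname{rank}p=1<K$, and Lemma 2(a) gives $p=p^*$. ∎

In [1] the exceptional case is stated as $p(x|k)=p(x)$ and $p(y|k)=p(y)$. That condition has to be relaxed to (10), even for $K=2$, as two examples show.

First, take equal weights, $p(x|k)=\mu(x)$ and $p(y|k)=\nu(y)(1\pm h(y))$, where $h\ne0$ is small and orthogonal to $1$ and $t$. This point satisfies (4).

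Second, let $X=Y=\{0,1,2\}$, and let $p^*$ be uniform on the four pairs with exactly one zero coordinate. Take equal weights, and give both features the distributions $(\frac12,\frac13,\frac16)$ and $(\frac12,\frac16,\frac13)$ in the two states. Then (4) and (10) hold, but $p\ne\mu\nu$.

## 5. Solution for arbitrary positive data

The mutual information $L(p^*)-L(\mu\nu)$ is the sum of the gain $I_1=L(p)-L(\mu\nu)$ and the deficit $I_2=L(p^*)-L(p)$. Theorem 1 says that one of these vanishes when $d=0$. In general, one of them is of order at most $d^2$.

**Theorem 2.** *Let $p^*$ be any table with $\gamma=\min p^*(x,y)>0$, and let $K$ be arbitrary. Every stationary point satisfies*

$$\min(I_1,I_2)\le16\,\gamma^{-11}d^2.$$

*If $K\ge2$, every positive local maximum satisfies*

$$I_2\le145\,\gamma^{-16}d^2.$$

*Proof.* By Lemma 1, both $F(x,y)$ and $R(x,y)$ are at most $1/\nu(y)$. Their product is $p^*/(\mu\nu)$, so both are at least $p^*(x,y)/\mu(x)$. Hence

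$$\gamma\le F\le\gamma^{-1},\qquad \gamma\le R\le\gamma^{-1}.$$

The numbers $I_1=\langle FR,\log F\rangle$ and $I_2=\langle FR,\log R\rangle$ are the Kullback–Leibler divergences of $p^*$ from the probability tables $\mu\nu R$ and $\mu\nu F$. Using $\log z\le z-1$ and $\langle R,S\rangle=\langle F,E\rangle=0$, we obtain

$$0\le I_1\le\|S\|^2/\gamma,\qquad 0\le I_2\le\|E\|^2/\gamma,\qquad I_1+I_2\le\rho_1^2+d^2. \tag{12}$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the row spaces of $S$ and $E$. Put $a=\|\Pi t\|$ and $b=\|\Pi't\|$. On the row space of $S$, the operator $G_xv=\Pi(R_xv)$ is symmetric with spectrum in $[\gamma,\gamma^{-1}]$. Apply $\Pi$ to row $x$ of (5) and use (6):

$$S_x=G_x^{-1}\big(s(x)\Pi t+\Pi\Delta_x\big). \tag{13}$$

The same formula holds for $E_x$, with $\Pi'$ and $F_x$ in place of $\Pi$ and $R_x$. Consequently,

$$\|S\|\le(a\rho_1+d)/\gamma,\qquad \|E\|\le(b\rho_1+d)/\gamma. \tag{14}$$

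We claim that $n:=\rho_1\min(a,b)$ is at most $3d/\gamma^4$. We may assume $n>0$. Put $v=\Pi t/a$ and $v'=\Pi't/b$. By (13) and its counterpart,

$$\langle S_x,v\rangle=a\,s(x)\beta(x)+\eta(x),\qquad \langle E_x,v'\rangle=b\,s(x)\beta'(x)+\eta'(x),$$

where $\beta,\beta'$ take values in $[\gamma,\gamma^{-1}]$ and $\|\eta\|,\|\eta'\|\le d/\gamma$. Substitute in (7). The Cauchy–Schwarz inequality gives

$$ab\,\rho_1^2\gamma^2\le\big((a+b)\rho_1d+d^2\big)/\gamma^2.$$

Thus $\gamma^4\le2d/n+(d/n)^2$, which is impossible if $d/n<\gamma^4/3$. This proves the claim. Now (14) gives

$$\min(\|S\|,\|E\|)\le4d/\gamma^5, \tag{15}$$

and the first assertion follows from (12).

Let $A$ be a positive local maximum with $K\ge2$. If $\|E\|\le4d/\gamma^5$, the second assertion follows from (12). If $S=0$, it follows from Lemma 2(a). By (15), it remains to treat $0<\|S\|\le4d/\gamma^5$.

Let $M=\max|S|$, so that $M\le\|S\|/\gamma$. Apply (8) at a pair where $|S|=M$, with unit vectors $u$ and $\pm v$. Its right side is at most $4M^2/\gamma^2$, so $|\langle E,u\otimes v\rangle|\le2M/\gamma^2$. Taking operator norms in (5),

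$$\rho_1\le2M/\gamma^2+\|S\|/\gamma\le3\|S\|/\gamma^3\le12d/\gamma^8.$$

The last inequality of (12) completes the proof. ∎

The powers of $\gamma$ have not been optimized. The useful feature of the bounds is that they do not involve $K$.

For example, let $p^*$ be the frequency table of $m$ independent observations from a fixed positive table $p^\circ$ with two states. Then

$$d^2\le\gamma^{-2}\sum_{x,y}\big(p^*(x,y)-p^\circ(x,y)\big)^2.$$

The sum has expectation at most $1/m$, and $\gamma$ tends to $\min p^\circ>0$. So the deficit is $O(1/m)$ in probability, simultaneously for all $K\ge2$ and all positive local maxima. By Pinsker's inequality, each of these maxima estimates $p^\circ$ at the rate $m^{-1/2}$.

## 6. Data with three states and the general criterion

With a third true state, false maxima can survive any fixed number of surplus states. We construct them as duals, in the sense of [6, 7], of tables of rank two. In this section, vectors and matrices carry the ordinary Euclidean scalar product and norm.

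**Theorem 3.** *Let $3\le K<\min(|X|,|Y|)$ and $0<\ell<\log2$. There are data $p^*$, given by a positive parameter set with three states, for which the model with $K$ states has a positive local maximum $A$ with*

$$L(p^*)-L(A)>\ell.$$

*When $|X|=|Y|=K+1$, the algorithm (3), started sufficiently close to $A$, never exceeds $L(A)$. In that case all data sufficiently close to $p^*$ also have a positive local maximum that is not global.*

*Proof.* We first take $X=Y=\{0,1,\dots,K\}$. The indices $i,j$ run from 1 to $K$.

*Construction.* Fix $0<g<1$ and $0<\varepsilon<1/(8K)$. Put

$$h_1=\varepsilon,\quad h_{i+1}=h_i^4,\qquad \alpha_0=-g,\quad \alpha_i=1-h_i^2,\qquad R(x,y)=1-\alpha_x\alpha_y>0.$$

Define a symmetric positive matrix $w$ by

$$w_{ij}=\frac{h_ih_j}{R(i,j)},\qquad w_{0i}=w_{i0}=\frac1g\sum_jw_{ij}\alpha_j,\qquad w_{00}=\frac1g\sum_iw_{0i}\alpha_i.$$

Then $w\alpha=0$. Let $Z$ be the sum of the entries of $w$, and set

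$$p=w/Z,\qquad p^*(x,y)=R(x,y)\,p(x,y).$$

The entries of $p^*$ sum to $1-\alpha^{T}p\alpha=1$.

*The data have three states.* Put $u=Z^{-1/2}(\lambda,h_1,\dots,h_K)^T$ with small $\lambda>0$. The symmetric matrix $p^*-uu^T$ is positive in row 0 and column 0, and vanishes elsewhere. It therefore equals $e_0r^T+re_0^T$ for a positive vector $r$, where $e_0$ is the coordinate vector of the value 0. With $f=e_0+\kappa u-\kappa^2r/2$ we have

$$p^*=(u-\kappa r)(u-\kappa r)^T+fr^T+rf^T.$$

All these vectors are positive for small $\kappa>0$. Normalizing them gives three positive components.

*The table $p$ comes from a positive $A$.* Since $\alpha^Tp=0$, row 0 of $p$ is a positive combination of the other rows. Thus $p=UV$, where $V$ consists of those $K$ rows and $U$ is nonnegative with no zero row. Let $T=I+\kappa J$, where $J$ is the $K\times K$ matrix of ones. For small $\kappa>0$, both $UT$ and $T^{-1}V$ are positive. Normalizing them gives $A$.

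*A quadratic inequality.* Put $W_{xy}=p(x,y)/R(x,y)$ and

$$B(z)=\sum_{x<y}W_{xy}(\alpha_xz_y-\alpha_yz_x)^2.$$

Write $z_x=\alpha_x\zeta_x$. Since $p\alpha=0$,

$$z^Tpz=-\sum_{x<y}p(x,y)\,\alpha_x\alpha_y(\zeta_x-\zeta_y)^2.$$

Using $p(x,y)=W_{xy}(1-\alpha_x\alpha_y)$, we find

$$z^Tpz-B(z)=\sum_igW_{0i}\alpha_i(\zeta_i-\zeta_0)^2-\sum_{i<j}W_{ij}\alpha_i\alpha_j(\zeta_i-\zeta_j)^2. \tag{16}$$

We have $w_{ii}=1/(1+\alpha_i)\ge\frac12$ and $R(0,i)\le2$, so

$$ZgW_{0i}\alpha_i\ge\alpha_i^2/4\ge1/8.$$

For $i<j$ we have $R(i,j)\ge h_i^2$, so

$$ZW_{ij}\le h_j/h_i^3\le\varepsilon.$$

Also, $\sum_{i<j}(\zeta_i-\zeta_j)^2\le K\sum_i(\zeta_i-\zeta_0)^2$. Hence (16) is at least

$$Z^{-1}\big(\tfrac18-K\varepsilon\big)\sum_i(\zeta_i-\zeta_0)^2,$$

which is positive unless $z$ is a multiple of $\alpha$. It follows that $p$ is positive definite on $\alpha^\perp$ and has rank $K$. By compactness, there is $\theta\in(0,1)$ such that

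$$B(z)\le\theta\,z^Tpz\qquad\text{for all }z\perp\alpha. \tag{17}$$

*Local maximality.* Let $p+D$ be a probability table of rank at most $K$, with $D$ small. The entries of $D$ sum to zero, so Taylor's formula gives

$$L(p+D)-L(p)=-\alpha^TD\alpha-\frac12\sum_{x,y}\frac{D_{xy}^2}{W_{xy}}+O(\|D\|^3). \tag{18}$$

The matrix $p+D$ is singular but injective on $\alpha^\perp$. So it has a null vector $\alpha+z$ with $z\perp\alpha$. The equation $pz=-D(\alpha+z)$ shows that $z=O(\|D\|)$. Multiplying it by $\alpha^T$ and by $z^T$ gives

$$-\alpha^TD\alpha=\alpha^TDz,\qquad z^TD\alpha=-z^Tpz+O(\|D\|^3).$$

Therefore

$$\begin{aligned}-\alpha^TD\alpha&=\sum_{x,y}D_{xy}(\alpha_xz_y-\alpha_yz_x)-z^Tpz+O(\|D\|^3)\\&\le\frac\theta2\sum_{x,y}\frac{D_{xy}^2}{W_{xy}}+\frac{B(z)}\theta-z^Tpz+O(\|D\|^3).\end{aligned}$$

By (17) and (18), there is $c>0$ such that

$$L(p+D)\le L(p)-c\|D\|^2 \tag{19}$$

for all sufficiently small such $D$. Thus $A$ is a local maximum.

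*The size of the deficit.* As $\varepsilon\to0$,

$$w_{ii}\to\frac12,\qquad w_{ij}\to0\ \ (i\ne j),\qquad w_{0i}\to\frac1{2g},\qquad w_{00}\to\frac K{2g^2}.$$

Also $R(i,j)\to0$, $R(0,i)\to1+g$ and $Z\to K(1+g)^2/(2g^2)$. Hence

$$L(p^*)-L(p)=\sum_{x,y}pR\log R\ \longrightarrow\ \frac{2g}{1+g}\log(1+g)+\frac{1-g}{1+g}\log(1-g^2).$$

This tends to $\log2$ as $g\to1$. So we can choose $g$, and then $\varepsilon$, to make the deficit exceed $\ell$.

*Behaviour of the algorithm.* Let a positive parameter set $A'$ have the table $p'=p+D$ with $D$ small. Then $p'$ has rank $K$, so the $K$ vectors $p'(y|k)$ lie in its row space and are orthogonal to $\alpha+z$. It follows that $\sum_y\alpha_yp'(y|k)=O(\|D\|)$, uniformly in $A'$, and

$$\sum_y\frac{p^*(x,y)}{p'(x,y)}\,p'(y|k)=1+O(\|D\|).$$

The same holds for the other feature. By (3), the next table is within $C\|D\|$ of $p$, for a constant $C\ge1$.

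Choose $\delta$ so small that these estimates and (19) hold up to distance $C\delta$ from $p$. The algorithm never decreases $L$ [2, 3]. By (19), it therefore preserves the pair of conditions

$$\|p'-p\|<\delta,\qquad L(p')>L(p)-c\delta^2.$$

These conditions hold near $A$, and they imply $L(p')\le L(p)$.

*Nearby data.* Perturb $p^*$ slightly, and maximize the new $L$ over probability tables of rank at most $K$ within distance $\delta$ of $p$. By (19) and continuity, a maximizer lies at distance less than $\delta$. For small $\delta$ it is positive, and its left null vector has the signs of $\alpha$. As above, it comes from a positive parameter set, which is then a local maximum. It is not global, because the original table $p^*$ still has a larger likelihood.

*Larger sets $X$ and $Y$.* Split values of the features into copies in fixed positive proportions, both in $p^*$ and in $A$. Merging the copies sends a nearby parameter set to one near the original $A$. By Gibbs' inequality within each merged cell, the likelihood before merging is at most the likelihood after merging plus a fixed constant. Equality holds for the split versions of $A$ and $p^*$. So local maximality and the deficit are preserved. ∎

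We can now state the general criterion.

**Theorem 4.** *Fix $X$, $Y$ and integers $1\le K^*\le K$. The following conditions are equivalent.*

*(i) For all data with $K^*$ states, every positive local maximum of the likelihood with $K$ states is global.*

*(ii) $K^*\le2$ or $K\ge\min(|X|,|Y|)$.*

*Proof.* If (ii) fails, Theorem 3 contradicts (i), because data with three states also have $K^*$ states.

Suppose $K^*\le2$. For $K\ge2$, apply Theorem 1. For $K=1$, Lemma 1 gives $p=\mu\nu=p^*$.

Suppose $K\ge\min(|X|,|Y|)$, say $K\ge|Y|$. If $\operatorname{rank}p<K$, apply Lemma 2(a). Otherwise the rows of $F$ span all functions on $Y$. By Lemma 1, every row of $E$ is orthogonal to them, so $E=0$. ∎

The statements about positive local maxima extend to part of the boundary. Suppose that all weights $p(k)$ are positive and that one component is positive everywhere. Write $p=\sum_ka_k\otimes b_k$ with $a_1,b_1>0$. Replace $b_k$ by $b_k+\kappa b_1$ for $k>1$, and $a_1$ by $a_1-\kappa\sum_{k>1}a_k$. Then do the same with the features exchanged. For small $\kappa>0$ this gives an arbitrarily close positive parameter set with the same table. If the original point was a local maximum, so is the new one.

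The remaining boundary points have a zero weight or a zero in every component. Maxima on the boundary can violate (4), as shown in [8]. We have not determined whether, for data with two states and $K\ge3$, such points with positive weights can be false maxima. Accordingly, we do not claim that the algorithm reaches the global maximum from every start.

For stationary points and positive local maxima, the question raised in [1] has the following answer.

a) If the data have two states, any number of states may be fitted. A stationary point whose likelihood exceeds that of independent features is a global maximum.

b) For arbitrary positive data, the same alternative holds up to an error of order $d^2$, uniformly in the number of fitted states.

c) If the data have three or more states, surplus states guarantee the absence of false positive maxima only when the model can represent every table.
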